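# A Tight Generalization Bound for Multi-Prototype Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-prototype SVM of Aiolli and Sperduti represents each of $m$ classes by $q$ linear prototypes, which are found by minimizing a non-convex objective. Their margin bound for $n$ examples has leading term of order $q(m+q)\Lambda\ln^2n/n$, where $\Lambda=R^2\|M\|^2$. Later techniques reduce the dependence on $m$ and $q$. However, no bound that treats all matrices of a given norm alike can go below $\Lambda\ln(n/\Lambda)/n$.

We show that the solution of the multi-prototype SVM does better. Its error is $O(\Lambda\sqrt{\ln(2q)\ln(2qn)}/n)$, for any number of classes. This follows from a bound that holds for every matrix, does not assume separable data, and charges a full logarithm only to the optimization gap. We prove a matching lower bound for $q\ge2$, valid for every global minimizer. Hence, unlike the binary SVM, the multi-prototype SVM is not an optimal learner.

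Finally, we give a short retraining procedure that turns any matrix separating the sample into one with error $O(\Lambda\ln(2q)/n)$. No learner can improve on this rate when $q\le\Lambda$.

**Keywords:** multiclass classification, multi-prototype support vector machines, margin bounds, stable compression, lower bounds

## 1. Introduction

A winner-take-all classifier stores a set of labelled prototypes and gives each pattern the label of the prototype with the highest score. With linear scores and several prototypes per class, it can describe non-convex decision regions at a low computational cost. The multi-prototype SVM (MProtSVM) of Aiolli and Sperduti (2005) learns such a classifier by seeking a prototype matrix $M$ of small norm that has margin one on the training examples.

The main guarantee for this model is Theorem 4 of that paper. Suppose that the patterns have norm at most $R$, and that an MProtSVM with $q$ prototypes for each of $m$ classes has margin one on $n$ random examples. Then, with probability $1-\delta$, its error is at most

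$$\frac1n\left(130R^2q(m-1+q)\|M\|^2\log(4en)\log(4n)+\log\frac{2(2n)^{q^2m(m-1)/2}}{\delta}\right).\tag{1}$$

In this work we determine the true order of the error that Eq. (1) estimates.

### 1.1 Motivations and Related Work

Write $\Lambda=R^2\|M\|^2$ for the moment. Bounds for closely related multi-hyperplane models appear in (Kantchelian et al., 2014; Djuric et al., 2020). General tools for losses that are Lipschitz in the supremum norm also apply (Zhang, 2002; Lei et al., 2019; Reeve and Kabán, 2020; Attias and Kontorovich, 2024). On separated samples they give $\Lambda/n$ times a power of $\ln(nmq)$. This approach has a limit. Already for halfspaces, the worst error among large margin separators is of order $\Lambda\ln(n/\Lambda)/n$ (Grønlund et al., 2020; Larsen and Schalburg, 2025).

Going below that limit requires properties of the training method. Stable compression (Bousquet et al., 2020) removes the logarithm for the Perceptron (Hanneke and Kontorovich, 2021). Hanneke and Kontorovich (2026) prove the rate $(\Lambda+\ln(1/\delta))/n$ for the binary hard-margin SVM, using the optimality conditions of a convex program. MProtSVM, by contrast, is non-convex and may have many distant global minimizers. We know of no earlier bound for it that goes below the uniform limit.

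Let $\Delta$ be the amount by which $\Lambda$ exceeds its optimal value on the sample. In simplified form, our main result replaces Eq. (1) by

$$O\left(\frac{\Lambda\sqrt{\ln(2q)\ln(2qn)}+\Delta\ln(2qn)+\ln(2/\delta)}{n}\right).\tag{2}$$

Since $\Delta\le\Lambda$, this improves the order of Eq. (1) for every matrix. For optimal and nearly optimal matrices, it is also smaller than any uniform margin bound can be. We further show that the square root in Eq. (2) is attained, in both $q$ and $n$.

Several ingredients are borrowed. Adding the most violated example to a working set is the usual cutting-plane and coreset technique (Tsochantaridis et al., 2005; Clarkson, 2010). Guessing assignments only for the working set is an idea from clustering (Bădoiu et al., 2002). Covers built from Perceptron updates follow Zhang (2002), and lower bounds based on rare points missed by the sample are used by Grønlund et al. (2020). Our contribution is to show that near optimality allows the stability and covering arguments to be applied at different scales of a non-convex problem, and to construct problems on which the resulting balance is exact.

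Section 2 fixes the notation. In Section 3 we approximate nearly optimal matrices using few examples, and in Section 4 we prove the main theorem. Section 5 contains the lower bound. Section 6 presents the retraining procedure.

## 2. Preliminaries

Let $[q]=\{1,\dots,q\}$ and $m\ge2$. The sample $\mathcal S=(z_1,\dots,z_n)$ consists of independent examples $z=(\mathbf x,c)$ from a distribution $\mathcal D$ on $\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le R\}\times[m]$. We make the customary measurability assumptions. The symbol $\kappa$ denotes a sufficiently large absolute constant, which may change between statements.

A matrix $M$ has one row $M_r$ for each index $r=(c,j)\in[m]\times[q]$, and $\|M\|$ is its Frobenius norm. For an example $z$, let $\mathcal P_z$ be the set of indices of its class and $\mathcal N_z$ the set of all other indices. The margin and the error are

$$\rho(z|M)=\max_{r\in\mathcal P_z}\langle M_r,\mathbf x\rangle-\max_{s\in\mathcal N_z}\langle M_s,\mathbf x\rangle,\qquad \operatorname{err}(M)=\Pr_{z\sim\mathcal D}\{\rho(z|M)\le0\}.$$

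We say that $M$ *separates* a set of examples if its margin is at least $1$ on each of them. After eliminating the auxiliary variables, MProtSVM (Aiolli and Sperduti, 2005, Eq. (8)) minimizes

$$P(M)=\tfrac12\|M\|^2+C\sum_{i=1}^n[1-\rho(z_i|M)]_+ .$$

Throughout, $C$ is fixed with $1/(2R^2)\le C\le\infty$. The value $C=\infty$, with $\infty\cdot0=0$, gives the hard-margin problem. When $P(M)$ is finite, we define

$$\Lambda(M)=2R^2P(M),\qquad \Lambda^*=\inf_W\Lambda(W),\qquad \Delta(M)=\Lambda(M)-\Lambda^*.$$

If $M$ separates $\mathcal S$, as in Eq. (1), then $\Lambda(M)=R^2\|M\|^2$. Replacing $(\mathbf x,M,C)$ by $(\mathbf x/R,RM,CR^2)$ preserves the margins, $\Lambda$ and $\Delta$. In the proofs of the upper bounds we therefore take $R=1$.

A *stable rule of size $k$* receives a finite sequence of examples and either fails, or marks at most $k$ positions and returns a matrix. In the second case, it must return the same matrix on every subsequence containing the marked positions. The following lemma is a variant of the argument of Bousquet et al. (2020).

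**Lemma 1** *Fix a stable rule of size $k$, a number $\varepsilon\in(0,1]$, and a property $\mathcal B(W,\mathcal S)$ that passes from $\mathcal S$ to its subsequences. Suppose that, for every possible output $W$ and every $n'\le n$,*

$$\Pr_{\mathcal S'\sim\mathcal D^{n'}}\{\mathcal B(W,\mathcal S')\}\le Q(1-\varepsilon)^{n'}.$$

*Then the probability that the rule returns on $\mathcal S$ a matrix $W$ satisfying $\mathcal B(W,\mathcal S)$ is at most $2^kQe^{-\varepsilon n/2}$.*

**Proof.** Let $I$ be a uniformly random subset of $[n]$, independent of $\mathcal S$. Given the event in question, $I$ contains the marked positions with probability at least $2^{-k}$. In that case the rule returns $W$ on $\mathcal S_I$, and $\mathcal B(W,\mathcal S_{[n]\setminus I})$ holds. By conditioning on $I$ and $\mathcal S_I$, the probability that the output on $\mathcal S_I$ has this property is at most $Q\,\mathbb E(1-\varepsilon)^{n-|I|}=Q(1-\varepsilon/2)^n$. □

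## 3. Approximation with Few Static Assignments

The objective becomes convex once each example is assigned to a prototype of its class. There are $q^n$ assignments, which is too many for a union bound. Here we show that a short list of assignments locates any nearly optimal matrix.

For a word $\pi\in[q]^k$, consider the rule in Figure 1.

> `WorkingSet`$(\mathcal S,\pi)$
>
> Set $\Phi_0(W)=\|W\|^2$ and $W^0=0$. For $t=1,\dots,k$:
>
> 1. Among the unmarked positions, mark the first whose example $z=(\mathbf x,c)$ has the least margin under $W^{t-1}$.
> 2. With $r=(c,\pi_t)$, set $\Phi_t(W)=\Phi_{t-1}(W)+2C\,[1-\langle W_r,\mathbf x\rangle+\max_{s\in\mathcal N_z}\langle W_s,\mathbf x\rangle]_+$.
> 3. Let $W^t$ be the unique minimizer of $\Phi_t$.
>
> Return $W^k$.

Figure 1: The working set rule. It fails if no unmarked position is left or if some $\Phi_t$ is identically infinite.

Deleting positions that are never marked changes none of the steps, so this is a stable rule of size $k$.

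Call a matrix *$k$-simple* if all its rows outside some set of at most $k$ classes are equal. The function $\Phi_k$ is invariant under permutations of the rows whose classes label no marked example. Since its minimizer is unique, every output is $k$-simple.

**Lemma 2** *Let $R=1$, and let $M$ have finite $\Lambda=\Lambda(M)$. Then $\Lambda\ge1/2$. Moreover, for every $\theta>0$ with $\theta\ge2\Delta(M)$, there is a word $\pi$ of length $k\le1+32\Lambda^2/\theta$ for which `WorkingSet` returns a matrix $W$ with $\|M-W\|^2\le\theta$.*

**Proof.** Since $2C\ge1$, for $\eta\in[0,1]$ and $u\ge0$ we have

$$u^2+2C[\eta-\sqrt2u]_+\ge u^2+\eta(\eta-\sqrt2u)\ge\eta^2/2.\tag{3}$$

Margins under $M$ are at most $\sqrt2\|M\|$. Taking $u=\|M\|$ and $\eta=1$ therefore gives $\Lambda\ge1/2$.

We build $\pi$ while running the rule, assigning each marked example to a prototype of its class with the highest score under $M$. Then $\Phi_t(M)\le\Lambda$. Put $v_t=\Phi_t(W^t)$ and $g_t=\Lambda-v_t$. Strong convexity gives

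$$\Phi_t(W)\ge v_t+\|W-W^t\|^2\quad\text{for all }W.\tag{4}$$

In particular $\|M-W^t\|^2\le g_t$, so we may stop at the first $k$ with $g_k\le\theta$.

Suppose that $g_t>\theta$. Let $\eta$ be the largest value of $\min\{1,[1-\rho(z|W^t)]_+\}$ over the unmarked examples, with $\eta=0$ if there are none. We claim that

$$v_t\ge(1-2\eta)\Lambda^*.\tag{5}$$

This is trivial for $\eta=1$. For $\eta<1$, the matrix $W^t/(1-\eta)$ has no slack on the unmarked examples. On a marked example, its slack is at most $[1-\rho(z|W^t)]_+/(1-\eta)$, and the numerator is at most the corresponding bracket in $\Phi_t(W^t)$. Hence $\Lambda^*\le v_t/(1-\eta)^2$, which implies Eq. (5). The rescaled matrix may use assignments different from those of $M$. This is harmless because $\Lambda^*$ is the optimum over all assignments.

By Eq. (5), $g_t\le\Delta(M)+2\eta\Lambda\le g_t/2+2\eta\Lambda$, so $\eta\ge g_t/(4\Lambda)>0$. In particular, an unmarked example exists. The bracket added at the next step is at least $\eta$ at $W^t$, and it is $\sqrt2$-Lipschitz in $W$. Eqs. (3) and (4) then give $v_{t+1}\ge v_t+\eta^2/2$, whence

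$$g_{t+1}\le g_t-\frac{g_t^2}{32\Lambda^2}.$$

Thus $1/g_t$ grows by at least $1/(32\Lambda^2)$ per step as long as $g_t$ stays positive. If $k\ge1$, we obtain $1/\theta>1/g_{k-1}\ge(k-1)/(32\Lambda^2)$. □

## 4. Generalization Ability of Nearly Optimal Solutions

We first control all matrices in a ball around a fixed center. Lemmas 1 and 2 will then let the center depend on the data. Set

$$\bar m=\min\{m,4n\},\qquad N=4n\bar mq.$$

**Lemma 3** *Let $R=1$ and $\varepsilon\in(0,1]$. Let $k,K,E,n'$ be nonnegative integers with $k,K,n'\le n$, and let $W$ be $k$-simple. Write $\mathcal B(W,\mathcal S')$ for the property that some $M$ with*

$$\|M-W\|^2<(K+1)/64\quad\text{and}\quad\operatorname{err}(M)>\varepsilon$$

*has margin below $1/2$ on at most $E$ examples of $\mathcal S'$. Then*

$$\Pr_{\mathcal S'\sim\mathcal D^{n'}}\{\mathcal B(W,\mathcal S')\}\le8\cdot2^E\binom{N+K}{K}(1-\varepsilon/6)^{n'}.$$

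**Proof.** By convexity, $(2/3)^{\varepsilon/2}\le1-\varepsilon/6$. It is therefore enough to prove the bound with $(2/3)^{\varepsilon n'/2}$ as the last factor. That bound exceeds $1$ when $\varepsilon n'<8$, so assume $\varepsilon n'\ge8$.

Draw an independent sample $\mathcal S''$ of size $n'$. By Chernoff's bound, a matrix witnessing $\mathcal B(W,\mathcal S')$ makes at least $\varepsilon n'/2$ errors on $\mathcal S''$ with probability at least $1/2$. So the probability of $\mathcal B$ is at most twice the probability that some witness makes that many errors.

Fix the pooled sample $\mathcal T$ and a matrix $M$ in the ball. Start from $W'=W$. While some row $r$ and some pattern $\mathbf x$ of $\mathcal T$ satisfy $|\langle M_r-W'_r,\mathbf x\rangle|\ge1/8$, add $\pm\mathbf x/8$ to $W'_r$, with the sign of this inner product. Each move decreases $\|M-W'\|^2$ by at least $1/64$, so there are at most $K$ moves. At the end,

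$$|\rho(z|M)-\rho(z|W')|<1/4\quad\text{for all }z\in\mathcal T.\tag{6}$$

Call a class *idle* if it labels no example of $\mathcal T$ and is not among the at most $k$ exceptional classes of $W$. Permuting idle classes changes neither $W$ nor any margin on $\mathcal T$. We may thus assume, keeping Eq. (6), that the moves affect only the first $K$ idle classes and the classes that are not idle. These are at most $\min\{m,K+2n+k\}\le\bar m$ classes, so there are at most $N$ possible moves. The order of the moves is irrelevant to the result. Hence $W'$ lies in a family of at most $\binom{N+K}{K}$ matrices determined by $W$ and $\mathcal T$.

Now swap the $i$-th examples of $\mathcal S'$ and $\mathcal S''$ with probability $1/2$, independently for each $i$. This preserves their joint distribution and the family. For a fixed $W'$ in the family, let $X$ and $Y$ count the examples with $\rho(z|W')<1/4$ in the first and second sample. A pair containing zero, one or two such examples contributes a factor $1$, $1$ or $3/4$, respectively, to $\mathbb E[2^{-X}(3/2)^Y]$. Markov's inequality gives

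$$\Pr\{X\le E,\ Y\ge\varepsilon n'/2\}\le2^E(2/3)^{\varepsilon n'/2}.$$

By Eq. (6), a witness with at least $\varepsilon n'/2$ errors on $\mathcal S''$ produces this event for some $W'$. A union bound completes the proof. □

We can now state the main result.

**Theorem 4** *For any $\mathcal D$ and $0<\delta<1$, with probability at least $1-\delta$, every matrix $M$ with finite $\Lambda=\Lambda(M)$ satisfies*

$$\operatorname{err}(M)\le\frac\kappa n\left(\Lambda\sqrt{\lambda\ln(2q)}+\Delta(M)\,\lambda+\ln\frac2\delta\right),\qquad\lambda=\ln\Big(\bar mq\Big(1+\frac n\Lambda\Big)\Big).\tag{7}$$

*On the same event, every such matrix with $\Delta(M)\le1/200$ also satisfies*

$$\operatorname{err}(M)\le\frac\kappa n\left(\Lambda^2\ln(2q)+\ln\frac2\delta\right).\tag{8}$$

**Proof.** For nonnegative integers $k,K,E$, put

$$\varepsilon_{k,K,E}=\frac{12}n\left(k\ln(4q)+E\ln4+K\ln2+\ln\binom{N+K}K+\ln\frac{64}\delta\right).$$

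Only triples with $\varepsilon_{k,K,E}\le1$ matter, and these have $k,K\le n$. For each such triple and each $\pi\in[q]^k$, apply Lemma 1, with parameter $\varepsilon_{k,K,E}/6$, to `WorkingSet` and the property of Lemma 3. The probability that the output has that property on $\mathcal S$ is at most $(\delta/8)(2q)^{-k}2^{-K-E}$. These probabilities sum to at most $\delta$. Assume that none of the events occurs.

Take any $M$ with finite $\Lambda$, and any $\theta>0$ with $\theta\ge2\Delta(M)$. Each example with margin below $1/2$ contributes at least $1/2$ to $\Lambda$, so there are at most $2\Lambda$ of them. Lemma 2 then gives $\operatorname{err}(M)\le\varepsilon_{k,K,E}$ for some

$$k\le1+32\Lambda^2/\theta,\qquad K=\lfloor64\theta\rfloor,\qquad E\le2\Lambda.$$

If $\Delta(M)\le1/200$, choose $\theta=1/100$. Then $K=0$, and Eq. (8) follows from $\Lambda\ge1/2$.

For Eq. (7), write $\ell=\ln(2q)\le\lambda$ and choose

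$$\theta=2\Delta(M)+\Lambda\sqrt{\ell/\lambda}.$$

The terms in $k$ and $E$ are $O(\Lambda\sqrt{\ell\lambda})$. We have $\binom{N+K}K\le(e(1+N/K))^K$ for $K\ge1$, and $u\mapsto u\ln(2e(1+N/u))$ is increasing. So the two terms in $K$ sum to at most

$$64\theta\ln\Big(2e\Big(1+\frac N{64\theta}\Big)\Big).$$

Since $N/(64\theta)\le e^\lambda\sqrt{\lambda/\ell}$, this is $O(\theta\lambda)=O(\Delta(M)\lambda+\Lambda\sqrt{\ell\lambda})$. □

As $\Lambda\ge1/2$ and $\bar m\le4n$, we have $\lambda=O(\ln(2qn))$, which gives Eq. (2). For a global minimizer, $\Delta(M)=0$ and both bounds apply.

## 5. Tightness of the Bound

We now show that the square root in Eq. (7) describes the actual behavior of MProtSVM. We first build a two-class problem with many global minimizers. We then add frequent examples that restrict the minimizers to a code, and rare examples that the surviving minimizers misclassify.

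### 5.1 A Problem with Many Solutions

Fix integers $q\ge2$, $b\ge4$ and $J\ge q^3$, and put

$$\eta=b^{-1/2},\quad G=(J+1)b,\quad T=qG,\quad a=\frac{1-\eta}2,\quad B=\eta T-qa,\quad\beta=\sqrt{\frac{2(2-\eta)}B}.$$

Note that $B\ge4$, so $\beta\le1$.

There are $G$ *groups*, indexed by $(p,l)$ with $0\le p\le J$ and $l\in[b]$. Each consists of unit vectors $\mathbf y_{p,l,1},\dots,\mathbf y_{p,l,q}$ forming a regular simplex: their sum is zero and their pairwise inner products are $-1/(q-1)$. Different groups are orthogonal to one another and to three further orthonormal vectors $\mathbf e,\mathbf f,\mathbf h$.

The *base examples* are:

- the $T$ examples $(\mathbf e+\mathbf y_{p,l,i},\,1)$, each with weight $\alpha_z=\eta$;
- the two examples $(\mathbf e\pm\beta\mathbf f,\,2)$, each with weight $\alpha_z=B/2$.

Their total weight is $A=\eta T+B$.

Call $M$ *regular* if, for some permutations $\sigma_{p,l}$ of $[q]$ and some $j_+\ne j_-$,

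$$M_{1,j}=a\mathbf e+\eta\sum_{p,l}\mathbf y_{p,l,\sigma_{p,l}(j)},\qquad M_{2,j}=-a\mathbf e+\frac{\beta B}2(\mathbb 1_{j=j_+}-\mathbb 1_{j=j_-})\mathbf f.$$

A regular matrix has margin $2a+\eta=1$ on the base examples of class 1, and margin $\beta^2B/2-2a=1$ on those of class 2. Its squared norm is $2qa^2+\eta^2T+(2-\eta)B=A$.

**Lemma 5** *Every matrix $M$ satisfies*

$$\|M\|^2+2\sum_z\alpha_z[1-\rho(z|M)]_+\ge A,\tag{9}$$

*where the sum is over the base examples. Equality holds exactly for the regular matrices.*

**Proof.** We have just checked equality for regular matrices. For an arbitrary $M$, assign each base example to a prototype of its class with the highest score. Let $n_j$ be the number of examples assigned to $(1,j)$, and let $\mathbf u_j$ be the sum of their vectors $\mathbf y$. Let $(2,j_\pm)$ be the prototype assigned to $\mathbf e\pm\beta\mathbf f$, where now $j_+=j_-$ is allowed.

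Let $\omega,\omega'$ be probability vectors on $[q]$. In each margin, bound the best rival score from below by an average, using $\omega$ for rivals of class 1 and $\omega'$ for rivals of class 2. Since each group sums to zero, this gives $\sum_z\alpha_z\rho(z|M)\le\langle Z,M\rangle$, where

$$\begin{aligned}Z_{1,j}&=(\eta n_j-B\omega_j)\,\mathbf e+\eta\mathbf u_j,\\ Z_{2,j}&=\Big(\frac B2(\mathbb 1_{j=j_+}+\mathbb 1_{j=j_-})-\eta T\omega'_j\Big)\mathbf e+\frac{\beta B}2(\mathbb 1_{j=j_+}-\mathbb 1_{j=j_-})\mathbf f.\end{aligned}$$

The left side of Eq. (9) is therefore at least

$$\|M\|^2+2A-2\langle Z,M\rangle=\|M-Z\|^2+2A-\|Z\|^2.$$

It suffices to choose $\omega,\omega'$ so that $\|Z\|^2\le A$, with equality only if $Z$ is regular.

Since $\eta T=qa+B$, we can choose $\omega'$ so that the coefficient of $\mathbf e$ in every $Z_{2,j}$ is $-a$. Let $G'$ be the number of groups in which two examples share a prototype. A sum of $i$ distinct vectors of one group has squared norm $i-i(i-1)/(q-1)$, so

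$$\sum_j\|\mathbf u_j\|^2\le T-\frac{2G'}{q-1}.\tag{10}$$

(Case 1) Suppose that $\eta n_j\ge a$ for all $j$. Take $\omega_j=(\eta n_j-a)/B$. The coefficient of $\mathbf e$ in every $Z_{1,j}$ is then $a$. By Eq. (10), $\|Z\|^2\le A$. Equality requires $G'=0$ and $j_+\ne j_-$, and then $Z$ is regular.

(Case 2) Suppose that some $n_j<a/\eta$. Since $a/\eta\le G/2$, more than half of the groups avoid prototype $(1,j)$, so $G'>G/2$. By Eq. (10), the $\mathbf y$-components contribute less to $\|Z\|^2$ than they do in a regular matrix, by at least $\eta^2G/q>q^2$. Take $\omega_j=n_j/T$. The coefficients of $\mathbf e$ in the rows $Z_{1,j}$ are $qan_j/T$, and their squares sum to at most $q^2/4$. Hence $\|Z\|^2<A$. □

### 5.2 A Code

Within a group, different prototypes use different vectors. We therefore need a code that remains large when some symbols are forbidden in each position.

**Lemma 6** *There is an absolute constant $b_0$ such that, for all $b\ge b_0$ and $q\ge2$, some code $\mathcal W\subseteq[q]^b$ has the following properties.*

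*(a) Distinct codewords agree in at most $3b/4$ positions.*

*(b) Given any set of fewer than $q/100$ words, at least $q^{b/20}/2$ codewords differ from each of them in every position.*

**Proof.** Draw $\lceil q^{b/15}\rceil$ independent uniform words. If $X$ counts the agreements between two of them, then $\mathbb E(q+1)^X=2^b$. Therefore

$$\Pr\{X>3b/4\}\le\big(2(q+1)^{-3/4}\big)^b\le q^{-b/6}.$$

The last inequality holds at $q=2$, and extends to all $q\ge 2$ because $(q+1)^{3/4}q^{-1/6}$ is increasing. So, except with probability $4q^{-b/30}$, the words are distinct and satisfy (a).

For a fixed set as in (b), a uniform word qualifies with probability at least $0.99^b\ge q^{-b/60}$. The expected number of qualifying words is at least $q^{b/20}$. There are at most $q^{2bq}$ such sets. By Chernoff's bound, the count falls below $q^{b/20}/2$ for some set with probability at most $q^{2bq}\exp(-q^{b/20}/8)$. For large $b_0$, the two failure probabilities sum to less than $1$, uniformly in $q\ge2$. □

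### 5.3 The Lower Bound

**Theorem 7** *There are absolute constants $\kappa,\kappa'$ with the following property. Let $m=2$, $q\ge2$, $n\ge3$ and*

$$\kappa q^4\le L\le\frac n{(q\ln n)^\kappa}.$$

*Then, in a suitable dimension, there is a distribution whose support is separated by a matrix $M^\circ$ with $R^2\|M^\circ\|^2\le L$, and for which the following holds with probability at least $1/2$. For every $C\in[1/(2R^2),\infty]$, every global minimizer $M$ of $P$ separates $\mathcal S$, has $\Lambda(M)\le L$, and satisfies*

$$\operatorname{err}(M)\ge\frac L{\kappa'n}\min\left\{\sqrt{\ln q\,\ln\frac nL},\ \frac{L\ln q}{q^4}\right\}.$$

**Proof.** Put $R=36$, $\nu=n/L$ and $q'=\lceil q/100\rceil$. Use the construction of Section 5.1 with

$$b=\left\lfloor\min\Big\{\frac{\ln\nu}{2\ln q},\Big(\frac L{3R^2q^4}\Big)^2\Big\}\right\rfloor,\qquad J=\left\lfloor\frac L{3R^2q\sqrt b}\right\rfloor\ge q^3.$$

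For large $\kappa$, we have $b\ge\max\{b_0,4R^4\}$ and $n\ge8L$, and $n$ exceeds any prescribed constant. Also,

$$A+4\le2q(J+1)\sqrt b+4\le3qJ\sqrt b\le L/R^2.\tag{11}$$

Let $\mathcal W$ be the code of Lemma 6.

**The support.** For $w\in[q]^b$, let $\psi_p(w)=\eta\sum_l\mathbf y_{p,l,w_l}$. These are unit vectors, and $\langle\psi_p(w),\psi_p(w')\rangle$ is at most the fraction of positions in which $w$ and $w'$ agree. A regular matrix has

$$M_{1,j}=a\mathbf e+\sum_{p=0}^J\psi_p(w^{p,j}),\qquad w^{p,j}=(\sigma_{p,l}(j))_{l\in[b]}.$$

For $\mathbf v$ in the span of the groups, define the *probe*

$$z(\mathbf v,\tau)=\Big(8\mathbf v-\frac{1+8\tau}{2a}\mathbf e+\mathbf h,\ 2\Big).$$

Its margin under a regular matrix is

$$1+8\Big(\tau-\max_j\langle M_{1,j},\mathbf v\rangle\Big).\tag{12}$$

Write $\bar j$ for the constant word $(j,\dots,j)$. The support consists of the base examples and three kinds of probes:

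- (i) $z(\psi_0(w),\,1-1/b)$, for every non-constant word $w$;
- (ii) $z(\psi_0(\bar j)+\psi_p(w),\,2-1/b)$, for $p\in[J]$, $j\in[q']$ and $w\notin\mathcal W$;
- (iii) $z(\psi_0(\bar j)+\psi_p(w),\,7/4)$, for $p\in[J]$, $j\in[q']$ and $w\in\mathcal W$.

We call the probes of kind (iii) *rare* and index them by $(p,j,w)$. Since $2a\ge1/2$, all patterns have squared norm at most $128+34^2+1\le R^2$.

Call a regular matrix *coded* if $w^{0,j}=\bar j$ for all $j\in[q]$, and $w^{p,j}\in\mathcal W$ for all $p\in[J]$ and $j\in[q']$. Consider such a matrix and a probe of kind (ii) or (iii) with index $j$. Every row $M_{1,j'}$ with $j'\ne j$ has inner product at most $1$ with its vector $\mathbf v$. By Eq. (12) and Lemma 6(a), a coded matrix therefore has margin $-1$ on the $Jq'$ rare probes $(p,j,w^{p,j})$ and separates the rest of the support.

Coded matrices exist. For each $p\in[J]$, Lemma 6(b) lets us choose codewords $w^{p,1},\dots,w^{p,q'}$ in turn, each differing everywhere from the previous ones. We then complete the permutations arbitrarily. Adding $2\mathbf h$ to one row of class 2 raises the margin of every probe by $2$ and leaves the base examples unaffected. By Eq. (11), this gives the required $M^\circ$.

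**The distribution.** Let $\mu=(b\ln q)/100\le(\ln n)/200$. Each rare probe has mass $\mu/n$. Every other probe, and every base example of class 1, has mass $2\ln n/n$. Altogether there are at most $3Jq\cdot q^b\le L\sqrt\nu=n/\sqrt\nu$ of these examples, so their total mass is at most $2\ln n/\sqrt\nu\le1/2$. The two base examples of class 2 share the remaining mass equally.

Except with probability $1/n+2e^{-n/32}\le1/4$, the sample contains every example that is not rare, and contains each base example of class 2 at least $n/8$ times.

**Some coded matrix separates the sample.** Choose the words $w^{p,j}$ in turn as above, now requiring also that the rare probe $(p,j,w^{p,j})$ be absent from $\mathcal S$. At each turn there are at least $q^{b/20}/2$ candidates, whose probes we inspect one at a time. No probe is inspected twice.

Condition on the sample positions occupied by the probes inspected so far. These probes have total mass at most $1/2$. The next one is therefore absent with conditional probability at least

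$$(1-2\mu/n)^n\ge e^{-4\mu}=q^{-b/25}.$$

So the probability that some turn fails is at most $Jq\exp(-q^{b/100}/2)$.

This is at most $1/4$ for large $\kappa$. Indeed, if the first term attains the minimum defining $b$, then $q^b\ge\nu^{1/4}$, so $q^{b/100}\ge\ln^2n$, while $Jq\le n$. If the second term attains it, then $Jq\le2q^4$, and $b$ exceeds any prescribed constant.

**Every minimizer errs.** Both events above hold with probability at least $1/2$. On them, $C$ times the multiplicity of each base example is at least its weight, because

$$C\ge\frac1{2R^2}\ge\eta,\qquad\frac{Cn}8\ge\frac L{2R^2}\ge\frac B2.$$

Lemma 5 gives $2P(M)\ge A$ for all $M$, and a coded matrix separating $\mathcal S$ attains this value. Consequently, every global minimizer is regular and has no slack on $\mathcal S$. In particular, $\Lambda(M)=R^2A\le L$.

By Eq. (12), the probes of kind (i) force every $w^{0,j}$ to be constant. After renumbering the prototypes of class 1, we have $w^{0,j}=\bar j$. The probes of kind (ii) then force $w^{p,j}\in\mathcal W$ for $p\in[J]$ and $j\in[q']$. The minimizer is thus coded, and

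$$\operatorname{err}(M)=\frac{Jq'\mu}n\ge\frac{Jqb\ln q}{10^4n}\ge\frac{L\sqrt b\,\ln q}{6\cdot10^4R^2n}.$$

Substituting the value of $b$ proves the theorem. □

### 5.4 Brief Discussion

Consider two-class distributions whose support is separated by a matrix with $R^2\|M\|^2\le L$, with parameters as in Theorem 7. Every global minimizer has $\Lambda(M)\le L$, and the bounds of Theorem 4 with $\Delta(M)=0$ increase with $\Lambda$. If $L\ge q^4\sqrt{\ln n}$, the worst-case error of MProtSVM at constant confidence is therefore

$$\Theta\left(\frac Ln\sqrt{\ln q\,\ln\frac nL}\right),$$

with absolute constants. For fixed $q\ge2$, it is $\Theta\big(\frac Ln\min\{L,\sqrt{\ln(n/L)}\}\big)$ on the whole range of Theorem 7, so Eq. (8) is attained as well. For the hard-margin problem with $q=1$, the error is $O(L/n)$ (Hanneke and Kontorovich, 2026). A second prototype per class already changes the rate.

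The term in $\Delta(M)$ is also needed. We use the lower bound of Grønlund et al. (2020), in the form given by Larsen and Schalburg (2025, Theorem 1). For $\kappa\le\gamma^{-2}\le n/\kappa$, there is a distribution on the unit ball for which, with constant probability, some unit vector $\mathbf w$ has margin at least $\gamma$ on the sample and error $\Omega(\ln(\gamma^2n)/(\gamma^2n))$. Take $M_{1,1}=\mathbf w/\gamma=-M_{2,1}$ and all other rows zero. This matrix separates the sample, has the same error, and has $\Delta(M)\le\Lambda(M)=2/\gamma^2$.

## 6. Retraining to the Optimal Rate

The loss shown in Theorem 7 can be avoided without adding prototypes. The procedure in Figure 2 is a Perceptron guided by any matrix that separates the sample, such as a local solution of the hard-margin problem.

> `Replay`$(\mathcal S,M)$
>
> Set $W=0$. While some example has margin below $1/2$ under $W$:
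>
> 1. Let $z=(\mathbf x,c)$ be the first such example.
> 2. Let $s\in\mathcal N_z$ maximize $\langle W_s,\mathbf x\rangle$, and let $r\in\mathcal P_z$ maximize $\langle M_r,\mathbf x\rangle$.
> 3. If $\langle W_s-M_s,\mathbf x\rangle\ge1/4$, subtract $\mathbf x/(4R^2)$ from $W_s$. Otherwise add $\mathbf x/(4R^2)$ to $W_r$.
>
> Return $\widehat M=2W$.

Figure 2: Retraining guided by $M$. Ties are broken in favor of the least index.

**Theorem 8** *If $M$ separates $\mathcal S$, then `Replay` stops after at most $16R^2\|M\|^2$ updates. Its output separates $\mathcal S$ and has $\|\widehat M\|\le4\|M\|$. With probability at least $1-\delta$, simultaneously for all such $M$,*

$$\operatorname{err}(\widehat M)\le\frac{32R^2\|M\|^2\ln(4q+4)+2\ln(2/\delta)}n.$$

**Proof.** Take $R=1$. At each update, $\langle M_r-M_s,\mathbf x\rangle\ge1$ and $\langle W_r-W_s,\mathbf x\rangle<1/2$. If the test in step 3 fails, it follows that $\langle M_r-W_r,\mathbf x\rangle>1/4$. In both cases the update decreases $\|M-W\|^2$ by at least $1/16$. This bounds the number of updates and gives $\|W\|\le2\|M\|$. Separation follows from the stopping condition.

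Record an update by the symbol $0$ if it changes $W_s$, and by $j$ if it changes $W_r$ with $r=(c,j)$. A fixed word in $\{0,\dots,q\}^k$ can be executed without knowing $M$, failing if no example with margin below $1/2$ is left before the word ends. This defines a stable rule of size $k$.

Apply Lemma 1 with $Q=1$ to the property that $\operatorname{err}(W)>\varepsilon_k$ although $W$ has positive margin on the whole sample. Take

$$\varepsilon_k=\frac2n\Big(k\ln(4q+4)+\ln\frac2\delta\Big),$$

ignoring those $k$ with $\varepsilon_k>1$. Each word has failure probability at most $\delta2^{-k-1}(q+1)^{-k}$, and these probabilities sum to at most $\delta$. □

For the converse, we use a classical fact (Blumer et al., 1989; Ehrenfeucht et al., 1989). Given $D\ge2$ points, $\delta\le1/100$ and any learner, there are a binary labelling of the points and a distribution on them such that, with probability at least $\delta$, the learner's error is at least $\kappa^{-1}\min\{1,(D+\ln(1/\delta))/n\}$.

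**Theorem 9** *Let $m\ge2$, $L\ge81$, $1\le q\le L$, $d\ge L$ and $\delta\le1/100$. For every learner, there is a distribution on the unit ball whose support is separated by a matrix with $\|M\|^2\le L$, and on which, with probability at least $\delta$, the learner's error is at least*

$$\frac1\kappa\min\left\{1,\frac{L\ln(q+1)+\ln(1/\delta)}n\right\}.$$

**Proof.** Let $I=\lfloor L/36\rfloor\ge2$. Let $t\ge1$ be the largest integer with $2^t\le q+1$ and $t2^{t-1}\le L/36$. Since $q\le L$, we have $t=\Omega(\ln(q+1))$. Take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_I,\mathbf f_1,\dots,\mathbf f_t$, and put

$$\mathbf x_{i,l}=(\mathbf e_0+\mathbf e_i+\mathbf f_l)/\sqrt3,\qquad i\in[I],\ l\in[t].$$

Label these points arbitrarily with classes 1 and 2. Let $U_i$ be the set of $l$ for which $\mathbf x_{i,l}$ has class 1. For each nonempty $U\subseteq[t]$, give class 1 the prototype

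$$2\sqrt3\Big(\sum_{i:\,U_i=U}\mathbf e_i+\sum_{l\in U}\mathbf f_l\Big).$$

Give class 2 the prototype $3\sqrt3\,\mathbf e_0$, and set all other rows to zero.

The best score of class 1 on $\mathbf x_{i,l}$ is $4$ if $l\in U_i$, and at most $2$ otherwise. The best score of class 2 is always $3$. The labelling is therefore separated, and $\|M\|^2\le12(I+t2^{t-1})+27\le L$. The classical fact, with $D=It$, finishes the proof. □

## 7. Conclusions

We have replaced the margin bound of Aiolli and Sperduti with one that depends on the primal value and on its distance from the optimum. For global minimizers, the factor multiplying $\Lambda/n$ is at most of order $\sqrt{\ln(2q)\ln(2qn)}$, for any number of classes. A matching construction shows that MProtSVM lies strictly between an arbitrary large margin classifier and an optimal learner. A short retraining closes the remaining gap on separated samples.

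Two questions are left open. Our lower bound for MProtSVM requires $L\ge\kappa q^4$, and we have not determined the rate when there are many prototypes relative to the norm. We have also not bounded the gap $\Delta(M)$ reached by annealing. Any guarantee on that gap would give, through Theorem 4, a guarantee on the error.
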